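# A short proof of convergence rates for basis estimators in varying-coefficient models with repeated measurements

Claude

*Autonomous unpublished manuscript*

## Summary

Huang, Wu & Zhou (2002) established uniqueness, consistency and convergence rates for least squares basis estimators in a varying-coefficient model. Their theorem assumes random observation times, bounded nondegenerate covariates, bounded error variances, vanishing approximation error and a growth condition on the bases. A short, self-contained proof of the whole theorem is given. One second-moment bound for the augmented matrix of the normal equations yields uniqueness, the variance rate and the bias rate. The sample Gram matrix is never inverted, and neither its eigenvalues nor the equivalence of empirical and theoretical norms is needed. Under the same assumptions, the argument extends their sharper rate for splines to general bases.

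*Some key words*: Augmented matrix; Basis function; Convergence rate; Least squares; Longitudinal data; Series estimator; Varying-coefficient model.

## 1. Introduction

Longitudinal studies produce observations that are independent between subjects but dependent within a subject, and the number of observations may differ greatly from one subject to another. Large-sample theory for a smoothing method has to allow for both features.

Suppose that subject $i$ is seen at times $t_{i1},\ldots,t_{in_i}$ in a bounded interval $\mathcal T$, for $i=1,\ldots,n$. At time $t_{ij}$ one records a response $Y_{ij}$ and a covariate vector $X_i(t_{ij})\in R^{k+1}$, where $k$ is fixed. The varying-coefficient model is

$$Y_{ij}=X_i^{\mathrm T}(t_{ij})\beta(t_{ij})+\varepsilon_{ij},\qquad \varepsilon_{ij}=\varepsilon_i(t_{ij}). \tag{1·1}$$

Here $\beta=(\beta_0,\ldots,\beta_k)^{\mathrm T}$ is a vector of unknown smooth functions. The pairs $(X_i,\varepsilon_i)$ are independent copies of a pair of measurable processes $(X,\varepsilon)$, where $\varepsilon$ has mean zero and is independent of $X$.

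Huang et al. (2002) estimated $\beta$ by weighted least squares over spaces spanned by basis functions. Their main result, Theorem 1, gives uniqueness, consistency, and separate rates for the bias and the stochastic error. Its proof rests on a uniform comparison of empirical and theoretical norms, for which the reader is referred to the empirical process argument of Huang (1998, Lemma 10). The spline case was developed further by Huang et al. (2004).

The most elementary earlier argument that we know for rates of this kind is that of Newey (1997, Theorem 1), which was written for independent observations and can be adapted to (1·1). It has four steps. A second-moment calculation shows that the sample Gram matrix is near the identity. Its smallest eigenvalue is then bounded below. The noise is handled by a conditional trace calculation involving the inverse matrix, and the bias by an empirical projection inequality. For independent or mixing observations, Belloni et al. (2015) and Chen & Christensen (2015) weakened Newey's growth condition by using random matrix inequalities in the first step.

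Our proof keeps Newey's second-moment calculation and replaces the other three steps by one observation. Append the residual from the population fit, divided by the desired error bound, to the Gram matrix as an extra column. If the normal equations have a solution larger than that bound, this augmented matrix must be far from its mean. Nonuniqueness is a special case, because it produces arbitrarily large solutions. The response is arbitrary in this argument, so the variance and bias rates are two substitutions in the same inequality. Centring at the population fit is standard; see Hsu et al. (2014) and Belloni et al. (2015, Theorem 4.1). The related idea of studying least squares through the joint Gram matrix of covariates and response is used by Catoni (2016, § 4). We have not seen the present way of combining these ideas elsewhere.

The estimator is defined in § 2. In § 3 we state the theorem, together with a refinement that Huang et al. (2002) obtained for splines. Complete proofs are in the Appendix.

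## 2. Estimation method

For $l=0,\ldots,k$, let $\mathbb G_l$ be the span of $K_l\geqslant1$ functions that are linearly independent in $L_2(\mathcal T)$, and put $\mathbb G=\mathbb G_0\times\cdots\times\mathbb G_k$. Take weights $w_i\geqslant0$ with $\sum_i n_iw_i=1$. The spaces, the weights and the $n_i$ are nonrandom and may change with $n$. The least squares basis estimator $\hat\beta$ minimises

$$\sum_{i=1}^n\sum_{j=1}^{n_i}w_i\{Y_{ij}-X_i^{\mathrm T}(t_{ij})g(t_{ij})\}^2 \tag{2·1}$$

over $g\in\mathbb G$. As in any linear least squares problem, a minimiser exists, and whether it is unique depends only on the design $\mathscr X=\{(t_{ij},X_i(t_{ij}))\}$. When it is unique, it is linear in the responses. Otherwise we set $\hat\beta=0$.

## 3. Statistical properties

### 3·1. *Assumptions and the conditional mean*

We work under the assumptions of Huang et al. (2002). The constants $M_1,\ldots,M_4$, $\lambda$ and $\Lambda$ are positive and finite, and each bound holds for all $t\in\mathcal T$.

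*Assumption* 1. The $t_{ij}$ are independent of one another and of the processes, with a common density $f$ satisfying $M_1\leqslant f(t)\leqslant M_2$.

*Assumption* 2. The eigenvalues of $E\{X(t)X^{\mathrm T}(t)\}$ lie in $[\lambda,\Lambda]$.

*Assumption* 3. Each component of $X(t)$ lies in $[-M_3,M_3]$.

*Assumption* 4. The error process satisfies $E\{\varepsilon(t)^2\}\leqslant M_4$.

In particular,

$$E(\varepsilon_{ij}\mid\mathscr X)=0,\qquad E(\varepsilon_{ij}^2\mid\mathscr X)\leqslant M_4. \tag{3·1}$$

Write $\tilde\beta=E(\hat\beta\mid\mathscr X)$. When (2·1) has a unique minimiser, linearity and (3·1) show that $\tilde\beta$ is the fit to the responses $X_i^{\mathrm T}(t_{ij})\beta(t_{ij})$, and that $\hat\beta-\tilde\beta$ is the fit to the responses $\varepsilon_{ij}$.

### 3·2. *Large-sample properties*

For $g=(g_0,\ldots,g_k)^{\mathrm T}$, let $\|g\|_{L_2}^2=\sum_l\int_{\mathcal T}g_l(t)^2\,dt$. Consistency means that $\mathrm{ISE}(\hat\beta)=\|\hat\beta-\beta\|_{L_2}^2$ tends to zero in probability. With $\|\cdot\|_\infty$ denoting the supremum norm on $\mathcal T$, put

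$$K_n=\max_lK_l,\qquad A_n=\max_l\sup_{0\ne h\in\mathbb G_l}\frac{\|h\|_\infty}{\|h\|_{L_2}},\qquad \rho_n=\sum_{l=0}^k\inf_{h\in\mathbb G_l}\|\beta_l-h\|_\infty,\qquad s_n=\sum_{i=1}^nn_i^2w_i^2 .$$

**Theorem 1.** *Let Assumptions* 1–4 *hold, and suppose that $\rho_n\to0$ and*

$$A_n^2K_ns_n\to0. \tag{3·2}$$

*Then* (2·1) *has a unique minimiser with probability tending to one, $\hat\beta$ is consistent, and*

(a) $\|\hat\beta-\tilde\beta\|_{L_2}^2=O_p(K_ns_n)$,

(b) $\|\tilde\beta-\beta\|_{L_2}=O_p(\rho_n)$,

(c) $\mathrm{ISE}(\hat\beta)=O_p(K_ns_n+\rho_n^2)$.

These are all the conclusions of Theorem 1 of Huang et al. (2002). Their growth condition, $A_n^2K_n\max\{\max_i(n_iw_i),s_n\}\to0$, implies (3·2).

The proof of Theorem 1 does not use the independence of a subject's observation times. Using it sharpens the second-moment bound, and the rest of the argument stays the same. Let $r_n=\sum_in_iw_i^2$.

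**Theorem 2.** *Let Assumptions* 1–4 *hold, and suppose that $\rho_n\to0$ and*

$$K_n(A_n^2r_n+s_n)\to0. \tag{3·3}$$

*Then the conclusions of Theorem* 1 *hold with $K_ns_n$ replaced by $K_nr_n+s_n$ in* (a) *and* (c).

*Remark* 1. The rate $K_nr_n+s_n=\sum_in_i^2w_i^2(K_n/n_i+1)$ is the one proved in Theorem 2 of Huang et al. (2002) for splines of fixed degree and bounded mesh ratio. Condition (3·2) implies (3·3), because $r_n\leqslant s_n$ and $A_n^{-2}$ is at most the length of $\mathcal T$. Their spline theorem is therefore included. The separation of within-subject and between-subject variation behind this rate is well known. Recent uses include Cai & Hu (2024), for spline and orthogonal series estimators of a mean function, and Li (2026), for general bounded function classes.

*Remark* 2. Both proofs are unchanged, apart from the value of $M_4$, if independent, identically distributed measurement errors are added to the $\varepsilon_{ij}$. These errors must have mean zero and finite variance, and be independent of the times and the processes.

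*Remark* 3. With one observation per subject and equal weights, (3·2) becomes Newey's condition $A_n^2K_n/n\to0$. The random matrix methods cited in § 1 allow $\log K_n$ in place of $K_n$ in that condition. Our argument does not give this improvement, which is not part of the theorem of Huang et al. (2002).

## Appendix

### *Proofs*

*Proof of Theorem* 1. Take $n$ large enough for $A_n$ and $\rho_n$ to be finite. The triples $Z_{ij}=(t_{ij},X_i(t_{ij}),\varepsilon_{ij})$ have a common law $P$ on the points $z=(t,x,\varepsilon)$ of $\mathcal T\times[-M_3,M_3]^{k+1}\times R$. Write

$$PF=\int F\,dP,\qquad P_nF=\sum_{i=1}^n\sum_{j=1}^{n_i}w_iF(Z_{ij}).$$

Let $\|\cdot\|$ be the norm of $L_2(P)$, and let $|\cdot|^2$ be the sum of the squared entries of a vector or matrix. Independence between subjects and the Cauchy–Schwarz inequality within each subject give, for square integrable $F$,

$$E|P_nF-PF|^2=\sum_{i=1}^nw_i^2\,E\Big|\sum_{j=1}^{n_i}\{F(Z_{ij})-PF\}\Big|^2\leqslant s_nP|F|^2. \tag{A·1}$$

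Put $c=(M_1\lambda)^{1/2}$ and $a=(k+1)^{1/2}M_3A_n/c$. By Assumptions 1–3,

$$\|x^{\mathrm T}g\|\geqslant c\|g\|_{L_2},\qquad |x^{\mathrm T}g(t)|\leqslant M_3A_n\sum_{l=0}^k\|g_l\|_{L_2}\leqslant a\|x^{\mathrm T}g\|, \tag{A·2}$$

the first for every square integrable $g$ and the second for $g\in\mathbb G$. Thus $g\mapsto x^{\mathrm T}g(t)$ identifies $\mathbb G$ with a subspace $V$ of $L_2(P)$ of dimension $d$, where $K_n\leqslant d\leqslant(k+1)K_n$. By (3·2), $a^2ds_n\to0$.

Let $u=(u_1,\ldots,u_d)^{\mathrm T}$ be an orthonormal basis of $V$. The function $u(z)^{\mathrm T}u(\cdot)\in V$ has norm $|u(z)|$ and takes the value $|u(z)|^2$ at $z$. Hence (A·2) gives $|u|\leqslant a$, and so $d=P|u|^2\leqslant a^2$.

**Lemma A1.** *Let $y\in L_2(P)$ have orthogonal projection $y^*$ on $V$ and residual $e=y-y^*$. For $\eta>0$, define the $d\times(d+1)$ matrix $F=u\,(u^{\mathrm T},-e/\eta)$. Outside an event of probability at most*

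$$2E|P_nF-PF|^2\leqslant2s_n\{a^2d+\eta^{-2}P(|u|^2e^2)\}, \tag{A·3}$$

*the criterion $P_n(y-v)^2$ has a unique minimiser $\hat y$ over $v\in V$, and $\|\hat y-y^*\|<\eta$.*

*Proof.* Write $v=y^*+u^{\mathrm T}\theta$, so that $\|v-y^*\|=|\theta|$. The minimisers are given by the normal equations

$$0=P_n\{u(u^{\mathrm T}\theta-e)\}=(P_nF)\begin{pmatrix}\theta\\ \eta\end{pmatrix}.$$

The solutions form a nonempty affine set, which is unbounded unless it is a single point. So, if either conclusion fails, there is a solution with $|\theta|\geqslant\eta$. Since $PF=(I_d,0)$, that solution satisfies

$$|\theta|^2=\left|(PF-P_nF)\begin{pmatrix}\theta\\ \eta\end{pmatrix}\right|^2\leqslant2|\theta|^2\,|P_nF-PF|^2 .$$

Failure therefore implies $2|P_nF-PF|^2\geqslant1$, and Markov's inequality bounds its probability by the left-hand side of (A·3). The right-hand side follows from (A·1), because $|F|^2=|u|^4+|u|^2e^2/\eta^2$ and $P|u|^4\leqslant a^2d$. □

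First take $y=\varepsilon$, for which $\hat y=x^{\mathrm T}(\hat\beta-\tilde\beta)$. By (3·1), $y^*=0$ and $P(|u|^2e^2)\leqslant M_4d$. Choose $\eta^2=Lds_n$, where $L>0$. Outside an event of probability at most $2a^2ds_n+2M_4/L$, the fit is unique and, by (A·2),

$$c^2\|\hat\beta-\tilde\beta\|_{L_2}^2\leqslant Lds_n .$$

As $L$ is arbitrary, this proves uniqueness with probability tending to one, and (a).

Next take $y=x^{\mathrm T}\beta(t)$, for which $\hat y=x^{\mathrm T}\tilde\beta$. Here $\|e\|=\inf_{g\in\mathbb G}\|x^{\mathrm T}(\beta-g)\|\leqslant M_3\rho_n$ and $P(|u|^2e^2)\leqslant a^2\|e\|^2$. If $\rho_n>0$, choose $\eta=M_3\rho_n$. Outside an event of probability at most $2a^2(d+1)s_n\to0$,

$$c\|\tilde\beta-\beta\|_{L_2}\leqslant\|\hat y-y^*\|+\|e\|\leqslant2M_3\rho_n .$$

If $\rho_n=0$, then $\beta\in\mathbb G$, and $\tilde\beta=\beta$ whenever the fit is unique. This proves (b).

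The triangle inequality gives (c). Consistency follows because $\rho_n\to0$ and $K_ns_n\leqslant a^2ds_n\to0$. □

*Proof of Theorem* 2. We keep the notation above and improve the bound on the left-hand side of (A·3). Let $E_i$ denote expectation given the processes $(X_i,\varepsilon_i)$, and put $C=(k+1)M_2M_3^2/c^2$. For a unit vector $\theta$, (A·2) shows that $\theta^{\mathrm T}u=x^{\mathrm T}g$ with $\|g\|_{L_2}\leqslant1/c$. Hence

$$E_i[\{\theta^{\mathrm T}u(Z_{i1})\}^2]=\int_{\mathcal T}\{X_i^{\mathrm T}(t)g(t)\}^2f(t)\,dt\leqslant C .$$

For scalar $\psi\in L_2(P)$, apply the Cauchy–Schwarz inequality and maximise over $\theta$ to obtain

$$|E_i\{u(Z_{i1})\psi(Z_{i1})\}|^2\leqslant CE_i\{\psi(Z_{i1})^2\}.$$

Each column of $F$ has the form $u\psi$. Summing over the columns shows that $m_i=E_iF(Z_{i1})$ satisfies $E|m_i|^2\leqslant C(d+\|e\|^2/\eta^2)$.

Given the processes of subject $i$, the $Z_{ij}$ are independent and identically distributed, so

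$$E\Big|\sum_{j=1}^{n_i}\{F(Z_{ij})-PF\}\Big|^2=n_iE|F(Z_{i1})-m_i|^2+n_i^2E|m_i-PF|^2\leqslant n_iP|F|^2+n_i^2E|m_i|^2 .$$

Put $\delta_n=a^2r_n+Cs_n$, so that $d\delta_n\to0$ by (3·3). The equality in (A·1) now bounds the exceptional probability in Lemma A1 by

$$2d\delta_n+2\eta^{-2}\{r_nP(|u|^2e^2)+Cs_n\|e\|^2\}.$$

For $y=\varepsilon$ and $\eta^2=L(dr_n+Cs_n)$, this is at most $2d\delta_n+2M_4/L$. For $y=x^{\mathrm T}\beta$ and $\eta=M_3\rho_n>0$, it is at most $2(d+1)\delta_n$. Uniqueness and (a)–(c) follow as in the proof of Theorem 1, including the case $\rho_n=0$. Consistency follows because $\rho_n\to0$ and $dr_n+Cs_n\leqslant\delta_n\to0$. □
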